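# The Minimax Sample Complexity of Salient Feature Subset Recovery on Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two distributions on $d$ variables are Markov on a common unknown tree, and their likelihood ratio is bounded and depends on a connected set of $k$ variables. Every other set of size $k$ loses at least $\eta$ in KL-divergence. For a fixed alphabet and a fixed bound on the ratio, we show that recovering this salient set with error probability $\delta\le1/4$ takes $\Theta\big((\log(d/\delta)+\sqrt{k\log(d/\delta)})/\eta\big)$ samples. The converse requires $2\le k\le d/2$ and $\eta\le c/k^2$, which is the whole feasible range of $\eta$ up to the constant $c$. The rate is attained in polynomial time, without knowledge of $k$ or $\eta$ and without further conditions on degrees, edge strengths or cell probabilities. In contrast, the two decoders of Tan, Johnson and Willsky are not uniformly consistent on this class. On graphs of treewidth two, the factor $\sqrt k$ becomes at least linear in $k$.**

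***Index Terms*—Salient feature subset, Tree distributions, Minimax sample complexity, Converse, Change localization.**

## I. Introduction

Suppose that the activity of thousands of genes is recorded in healthy and in diseased tissue. The dependencies among the genes form a tree, and the disease alters one connected module. We want to name the genes in the module. The obvious plan is to estimate the tree and then search it. However, a gene may belong to the module only through many weak links, none of which stands out from the noise. How much data is needed to find such a gene?

Tan, Johnson and Willsky [1] formalized this task as *salient feature subset recovery*. For general distributions, their sufficient sample size is exponential in the number $k$ of salient variables. For a connected salient set in a common tree, they proposed a Chow-Liu step followed by dynamic programming. They left open the error rates of that algorithm, recovery with unknown $k$, and the gap between achievability and converse. We address these questions for their tree model.

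This paper makes three contributions. Firstly, for a fixed alphabet and likelihood-ratio bound, we prove that every decoder needs order $(\log d+\sqrt{k\log d})/\eta$ samples when $2\le k\le d/2$ and $\eta\le c/k^2$. Secondly, we match this bound, including its dependence on the error probability, with a polynomial-time decoder that knows neither $k$ nor $\eta$ and never estimates the tree. Thirdly, we show by examples that neither decoder of [1] has a uniform guarantee, and that the square-root dependence on $k$ fails at treewidth two.

Several lines of work are related. For noiseless Boolean labels with no graphical structure, Beretta, Harms and Koch [2] found the feature selection rate $\sqrt{2^k\log\binom dk}+\log\binom dk$ at constant accuracy. Liu *et al.* [3] recover $s$ changed edges of a Markov network from order $s^2\log d$ samples, under eigenvalue, incoherence and minimum-change conditions. Gangrade, Nazer and Saligrama [4] showed that locating a few changed *edges* is as hard as structure learning, even in forests, where edges of small strength $\theta$ cost order $\theta^{-2}\log d$ samples. In our hard instances this quantity is of order $k\log d/\eta$, and the changed *vertices* can be found with fewer samples.

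Learning a whole tree model takes order $d\log d$ samples at constant accuracy [5], [6]. The local guarantees of [7], [8] avoid this cost, but they concern zero-field Ising models and lose a factor exponential in $k$ on marginals of order $k$. Our converses use the mixture method [9], with random signs and random matchings as in [10], [11]. Our decoder contains a mean test with unknown covariance; see [12] for Euclidean separation and [13] for the sample-splitting idea. The new ingredients are a local characterization of salient vertices, a test suited to it, and a peeling scheme that needs only five batches of data.

## II. Notation, System Model and Definitions

Let $\mathcal X$ be an alphabet of size $q\ge2$, and let $P,Q$ be nowhere-zero distributions on $\mathcal X^d$, as in [1]. We observe $n$ independent samples from each. Write
$$f:=\log(P/Q),\qquad D_A:=D(P_A\,\|\,Q_A),\qquad \|g\|_Q^2:=\mathbb E_Q\,g^2,$$
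where $P_A$ is the marginal on $A\subset\{1,\dots,d\}$. Logarithms are natural. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $q$ and on the bound $L$ below.

### A. Assumptions on the Distributions

Let $1\le k<d$. We use the five assumptions of [1].

- **A1** (*Saliency*): A set $S$ of size $k$ satisfies $D_S=D(P\|Q)$. Equivalently, $f$ depends only on $x_S$.
- **A2** (*Distinguishability*): $D_S-D_{S'}\ge\eta$ for every other set $S'$ of size $k$.
- **A3** (*Boundedness*): $|f|\le L$.
- **A4** (*Markov tree*): $P$ and $Q$ are Markov on a common tree $T$.
- **A5** (*Subtree*): $S$ is connected in $T$.

Let $\mathcal T(d,k,\eta)$ be the class of such pairs, with $T$ and $S$ arbitrary. By A3, ratios of corresponding marginals of $P$ and $Q$ lie in $[e^{-L},e^L]$. Ratios of corresponding conditionals lie in $[e^{-2L},e^{2L}]$.

**Lemma 1 (Range of the Gap):** Assume A1–A5. If $|A|\le k$ and $A\ne S$, then every function $h$ of $x_A$ satisfies
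$$\|f-h\|_Q^2\ge e^{-3L}\eta.\tag{1}$$
Moreover, $\eta\lesssim k^{-2}$.

Thus a constant gap, as assumed in [1], forces $k$ to be bounded on trees. We therefore treat $\eta$ as a parameter. Our examples exist whenever
$$\eta\le\eta_0(k):=\big(\min\{L,1\}/(8k)\big)^2,$$
which is the feasible range up to a constant. All proofs are in the appendices.

### B. Definition of Sample Complexity

**Definition 1 (Minimax Sample Complexity):** A *decoder* maps the samples, possibly with randomization, to a set of variables. Let $n^*(d,k,\eta,\delta)$ be the least $n$ for which some decoder returns $S$ with probability at least $1-\delta$ for every pair in $\mathcal T(d,k,\eta)$.

## III. Conditions for the Recovery of Salient Subtrees

### A. The Plug-in Decoders

The *exhaustive search decoder* of [1] maximizes the empirical divergence over all sets of size $k$. The *tree decoder* of [1] maximizes it over the $k$-vertex subtrees of a maximum spanning tree, whose edge weights are the sums of the two empirical mutual informations.

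**Proposition 2 (Failure of the Plug-in Decoders):** Let $q=2$, $2\le k<d$ and $\eta\le\eta_0(k)$. As $n\to\infty$, the worst-case error probability over $\mathcal T(d,k,\eta)$ has limit inferior at least

- $1-(4/5)^{d-k}$ for the exhaustive search decoder;
- $1-k/d$ for the tree decoder, even over pairs in which every edge of $T$ has a nonzero interaction.

The first decoder is misled by rare symbols and the second by weak edges. Neither is an obstacle to recovery, as we show next.

### B. An Achievability Result

**Theorem 3 (Main Result: Achievability):** There is a constant $C=C(q,L)$ with the following property. If A1–A5 hold, $\delta\le1/4$ and
$$n\ge\frac C\eta\left(\log\frac d\delta+\sqrt{k\log\frac d\delta}\right),\tag{2}$$
then the peeling decoder of Section IV returns $S$ with probability at least $1-\delta$. The decoder is not given $k$, $\eta$, $L$ or $T$, and it runs in time polynomial in $n$ and $d$.

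The proof combines Lemmas 7 and 8 below with the fact that a forest has few vertices of large degree.

### C. A Converse Result

**Theorem 4 (Converse):** Let $2\le k\le d/2$, $\eta\le\eta_0(k)$ and $\delta\le1/4$. Then
$$n^*(d,k,\eta,\delta)\gtrsim\frac1\eta\left(\log\frac d\delta+\sqrt{k\log\frac d\delta}\right).\tag{3}$$

The hard instance is a star. Its $k-1$ salient leaves are known, but its centre is hidden among the other variables and is tied to the leaves by weak edges with random signs.

**Corollary 5 (Minimax Rate):** Under the conditions of Theorem 4, the two sides of (3) have the same order. In particular,
$$n^*(d,k,\eta_0(k),1/4)\asymp k^2\log d+k^{5/2}\sqrt{\log d}.$$

For a given gap, the size of the salient set costs only a constant factor until $k$ exceeds $\log(d/\delta)$. Beyond that point the cost grows like $\sqrt k$. This depends on the absence of cycles.

**Proposition 6 (Converse for Treewidth Two):** Let $k$ be odd, $3\le k\le d/2$ and $\eta\le\eta_0(k)$. If the tree in A4 and A5 may be any graph of treewidth at most two, then error probability at most $1/4$ requires $n\gtrsim(k\log\log d)/\eta$.

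## IV. The Peeling Decoder

A non-salient vertex $v$ is attached to $S$ through one vertex $j$. Given $x_j$, the variable $x_v$ has the same law in both classes and is independent of $x_S$. The decoder declares $v$ salient once the data have refuted every candidate $j$. Vertices found earlier help to refute candidates later.

### A. A Test of Symmetry

Every refutation uses the following test, which asks whether a random vector $w$ has the same law as $-w$. The covariance of $w$ is unknown, and its coordinates may be nonzero only rarely.

**Definition 2 (Symmetry Test):** The input is $w_1,\dots,w_m\in\{-1,0,1\}^p$ and a number $\ell\ge\max\{1,\log p\}$. Put
$$N:=\sqrt{p\ell}+\ell,\qquad \Lambda:=p+N\ell,\qquad r:=\lceil\Lambda/N\rceil,\qquad J:=\lceil32\ell\rceil.$$
The test accepts if $p=0$ or $m<3J$. Otherwise it *rejects* if either step below does.

(a) Let $F:=\{u:\sum_tw_{t,u}^2\le3\Lambda\}$ and
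$$\Phi(\psi):=\sum_t\big[\psi\cdot w_t-\tfrac14(\psi\cdot w_t)^2\big].$$
Reject if some $\psi$ supported on $F$ with $\|\psi\|_1\le1$ has
$$\Phi(\psi)>\tau:=N+2r\log(e+2ep/r)+2\ell.$$

(b) Form three parts of size $m':=\lfloor m/3\rfloor$. Let $\widehat\Sigma$ be the sum of $w_tw_t^\top$ over the first part, and let $Z$ be the sum of $w_t$ over the second. Set $\varphi:=(\widehat\Sigma+\Lambda I)^{-1}Z$. Divide the third part into $J$ blocks of size $\lfloor m'/J\rfloor$. Reject if the sum of $\varphi\cdot w_t$ is positive in at least $3J/4$ blocks.

We say that $w$, with mean $\mu$, has *signal* $\varepsilon$ if
$$\varepsilon=\sum_{u\in U}|\mu_u|\min\{\gamma_u,|\mu_u|/s_u\}\tag{4}$$
for some set $U$ of mutually independent coordinates, positive numbers $s_u\ge\mathbb Ew_u^2$, and weights $\gamma_u\ge0$ with $\sum_u\gamma_u\le1$. Note that $\varepsilon\le1$. Nothing is assumed about the coordinates outside $U$.

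**Lemma 7 (Size and Power):** Let $w_1,\dots,w_m$ be independent copies of $w$. For an absolute constant $C_0$:

(i) If $w$ is symmetric, the test rejects with probability at most $2e^{-\ell}$.

(ii) If $w$ has signal $\varepsilon$ and $m\varepsilon\ge C_0N$, the test rejects with probability at least $1-6e^{-\ell}$.

Step (a) handles rarely active coordinates, and step (b) handles the others.

### B. Definition of the Decoder

Fix $\ell:=2\log(20d^2q^4/\delta)$. Given a batch of samples, a set $B$, and vertices $v\notin B$ and $j\ne v$, we run two families of symmetry tests. Each test forms two lists of samples and pairs their entries in order until one list runs out.

- *Local tests*, one for each vertex $u\ne v$ (possibly $u=j$) and symbols $z,z',a$. The lists contain the $P$-samples and the $Q$-samples, respectively, with $(x_j,x_u)=(z,z')$. For each pair, $w$ is the difference of the two values of $\mathbf 1\{x_v=a\}$. Here $p=1$.
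- *Pooled tests*, one for each $R\in\{P,Q\}$ and symbols $z,c$ and $a\ne b$. The lists contain the $R$-samples with $(x_j,x_v)=(z,a)$ and $(z,b)$, respectively. For each pair, $w$ is the difference of the two vectors $(\mathbf 1\{x_u=c\})_{u\in B}$. Here $p=|B|$.

Given list membership, the vectors $w$ in a test are i.i.d. The *yield* $\pi$ of a test is the smaller of the probabilities with which a sample enters its two lists.

**Definition 3 (Peeling Decoder):** A *round* adds to $B$, simultaneously, every $v\notin B$ such that for each $j\ne v$ some test for $(v,j)$ rejects. Split the data into five batches with $\lfloor n/5\rfloor$ samples per class, and start from $B=\emptyset$. Run one round on each of the first four batches. Then repeat rounds on the fifth batch until nothing is added, and output $B$.

**Lemma 8 (Salient Vertices Leave a Trace):** Assume A1–A5. Let $B\subset S$, and let $v\in S\setminus B$ have at most $\Delta$ neighbours in $S\setminus B$, where $\Delta\ge1$. For every $j\ne v$, at least one of the following holds:

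- some local test for $(v,j)$ has yield and signal satisfying $\pi\varepsilon\gtrsim\eta/\Delta^2$;
- some pooled test for $(v,j)$ has $\pi\varepsilon\gtrsim\eta$.

The lemma places no limit on the number of neighbours of $v$ that have already been found.

## V. Conclusion and Further Work

For $2\le k\le d/2$ and $\eta\le\eta_0(k)$, we have determined the sample complexity of the tree model of [1] up to factors depending on $q$ and $L$. We have not optimized those factors. The rate without the connectivity assumption A5 remains open, as does an upper bound for treewidth two.

## Appendix A: Proof of Lemma 1

The set $A$ misses some vertex of $S$, so it lies in a $k$-set other than $S$. Hence $D_S-D_A\ge\eta$. Let $\xi:=e^f$ and $\bar\xi:=\mathbb E_Q[\xi\mid x_A]=P_A/Q_A$. Clipping $h$ to $[-L,L]$ can only decrease $\|f-h\|_Q$. After clipping,
$$\eta\le\mathbb E_Q\Big[\xi\log\frac\xi{\bar\xi}\Big]\le\mathbb E_Q\frac{(\xi-\bar\xi)^2}{\bar\xi}\le e^L\|\xi-e^h\|_Q^2\le e^{3L}\|f-h\|_Q^2.$$
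This proves (1).

Take $A=S\setminus\{u\}$, and let $h$ be $f$ with $x_u$ fixed. By (1), changing $x_u$ changes $f$ by $\gtrsim\sqrt\eta$ at some point. Since $f$ is a sum of vertex and edge terms of the subtree on $S$, this change involves only $u$ and its neighbours in $S$.

At least $k/2$ vertices of the subtree have degree at most two. Choose a pairwise non-adjacent set $I$ of at least $k/4$ of them, and assign uniform random symbols outside $I$. With probability at least $q^{-2}$, the oscillation of $f$ in a given $x_u$, $u\in I$, is $\gtrsim\sqrt\eta$. Given the assignment, $f$ is additive in $(x_u)_{u\in I}$, so the oscillations add. Therefore $2L\gtrsim k\sqrt\eta$. ∎

## Appendix B: Proof of Lemma 7

All constants in this appendix are absolute. We write $|\cdot|$ for the Euclidean norm and use two published inequalities.

*Talagrand's inequality* [15]. Consider i.i.d. $w_t$ and a separable class of functions with $|g-\mathbb Eg|\le b$ and $\sum_t\operatorname{Var}g(w_t)\le\sigma^2$. With probability at least $1-e^{-\ell}$, the supremum $G:=\sup_g\sum_t(g(w_t)-\mathbb Eg)$ satisfies
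$$G\le2\mathbb EG+\sigma\sqrt{2\ell}+2b\ell.\tag{5}$$

*Matrix cumulant bound* [16, Lemma 3.4]. Independent random symmetric matrices $Y_t$ satisfy
$$\mathbb E\operatorname{tr}\exp\sum_tY_t\le\operatorname{tr}\exp\sum_t\log\mathbb Ee^{Y_t}.\tag{6}$$

**Part (i).** Condition on each $w_t$ up to sign, which fixes $F$. For fixed $\psi$,
$$\mathbb Ee^{\Phi(\psi)/2}=\prod_t\cosh(\psi\cdot w_t/2)\,e^{-(\psi\cdot w_t)^2/8}\le1.$$

We now use Maurey's argument [14]. An admissible $\psi$ is the mean of a random element of $\{0\}\cup\{\pm e_u:u\in F\}$. The average $\tilde\psi$ of $r$ independent copies satisfies
$$\mathbb E_{\tilde\psi}\Phi(\tilde\psi)\ge\Phi(\psi)-\frac{3\Lambda}{4r}\ge\Phi(\psi)-N.$$
There are at most $\binom{2p+r}r\le(e+2ep/r)^r$ such averages. By Markov's inequality and a union bound, step (a) rejects with probability at most $e^{-\ell}$.

In step (b), the block sums are independent and symmetric given $\varphi$. Hoeffding's inequality bounds the rejection probability by $e^{-J/8}\le e^{-\ell}$.

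**Part (ii).** For large $C_0$ we have $m\ge3J$. Call $u\in U$ *light* if $ms_u\le\Lambda$, and *heavy* otherwise. One of the two groups contributes $\varepsilon'\ge\varepsilon/2$ to (4). On that group put
$$\psi_u:=\operatorname{sgn}(\mu_u)\min\{\gamma_u,|\mu_u|/s_u\},$$
and put $\psi_u:=0$ elsewhere. Then
$$\|\psi\|_1\le1,\qquad \psi\cdot\mu=\varepsilon',\qquad \sum_u\psi_u^2s_u\le\varepsilon',\qquad \mathbb E(\psi\cdot w)^2\le2\varepsilon'.\tag{7}$$
The last bound uses independence and $\varepsilon'\le1$.

*The light group.* By the Chernoff bound, all light coordinates lie in $F$ except with probability $pe^{-\Lambda}\le e^{-\ell}$. The summands of $\Phi(\psi)$ are bounded, with mean at least $\varepsilon'/2$ and variance $\lesssim\varepsilon'$. Bernstein's inequality gives $\Phi(\psi)\ge m\varepsilon'/4$ except with probability $e^{-\ell}$.

Moreover,
$$\ell\le r\le p/N+2\ell,\qquad \log(e+2ep/\ell)\lesssim\min\{\ell,N/\ell\},\qquad p\ell\le N^2.$$
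Hence $\tau\lesssim N$, and step (a) rejects when $C_0$ is large.

*The heavy group.* Define
$$\alpha:=N/\ell,\quad \kappa:=p/\Lambda,\quad \Sigma:=m'\,\mathbb Eww^\top,\quad M:=(\widehat\Sigma+\Lambda I)^{-1},\quad \Omega:=M^{1/2}\Sigma M^{1/2}.$$
Then $p\le\alpha^2\ell$ and $\kappa\le\min\{1,\alpha/\ell\}$. The steps below use six events, each failing with probability at most $e^{-\ell}$.

*Step 1: operator norm.* Let $H:=(\frac78\Sigma-\widehat\Sigma)/p$. The eigenvalues of $ww^\top/p$ lie in $[0,1]$, where $e^{-x/4}\le1-7x/32$. Hence
$$\log\mathbb Ee^{-ww^\top/(4p)}\preceq-\frac7{32p}\mathbb Eww^\top,$$
and (6) gives
$$\mathbb E\operatorname{tr}e^{H/4}\le p.\tag{8}$$
By Markov's inequality, $H\preceq8\ell I$ except with probability $e^{-\ell}$. Since $M^{1/2}\widehat\Sigma M^{1/2}\preceq I$ and $M\preceq I/\Lambda$,
$$\|\Omega\|_{\rm op}\lesssim1+\ell\kappa\lesssim\alpha.\tag{9}$$

*Step 2: Frobenius norm.* Let $H_+$ be the positive part of $H$. Since $x^2\le e^x$ for $x\ge0$, (8) gives $\mathbb E\|H_+\|_F\le4\sqrt p$. Following the localization idea of [17], put
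$$G:=\sup\big\{\operatorname{tr}(X(\Sigma-\widehat\Sigma))/p:\ X\succeq0,\ \|X\|_F\le1,\ \operatorname{tr}(X\Sigma)\le\rho p\big\}.$$
Then $G\le\rho/8+\|H_+\|_F$. The functions $-w^\top Xw/p$ take values in $[-1,0]$, so (5) applies with $b=1$ and $\sigma^2=\rho$. It gives $G\le\rho/2$ when $\rho$ is a large constant multiple of $\sqrt p+\ell$. On this event,
$$\operatorname{tr}(X\Sigma)\le2\operatorname{tr}(X\widehat\Sigma)+\rho p\|X\|_F\quad\text{for all }X\succeq0.$$
Indeed, normalize so that $\|X\|_F=1$. If $\operatorname{tr}(X\Sigma)>\rho p$, scale $X$ down until equality holds and use $G\le\rho/2$.

Take $X=M^{1/2}\Omega M^{1/2}$. Then
$$\operatorname{tr}(X\Sigma)=\|\Omega\|_F^2,\qquad \operatorname{tr}(X\widehat\Sigma)\le\operatorname{tr}\Omega\le\sqrt p\,\|\Omega\|_F,\qquad \|X\|_F\le\|\Omega\|_F/\Lambda.$$
Therefore
$$\|\Omega\|_F\le2\sqrt p+\rho\kappa\lesssim\alpha\sqrt\ell.\tag{10}$$

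*Step 3: signal.* By (7) and the Chernoff bound, $\psi^\top\widehat\Sigma\psi\le6m'\varepsilon'$ except with probability $e^{-\ell}$. Heaviness gives $\Lambda|\psi|^2\le m\varepsilon'$. So $\nu:=m'M^{1/2}\mu$ satisfies, by Cauchy-Schwarz,
$$|\nu|^2\ge\frac{(m'\psi\cdot\mu)^2}{\psi^\top M^{-1}\psi}\gtrsim m\varepsilon'\gtrsim C_0N.\tag{11}$$

*Step 4: the direction.* Condition on the first part of the data, and write $M^{1/2}Z=\nu+\zeta$. The vector $\zeta$ has covariance at most $\Omega$. It is a sum of independent centred vectors of norm at most $2\sqrt\kappa\le2\sqrt{\alpha/\ell}$. Also $\mathbb E|\Omega^{1/2}\zeta|\le\|\Omega\|_F$.

Apply (5) to $-\nu\cdot\zeta$, and to $|\Omega^{1/2}\zeta|$ written as a supremum over unit vectors. By (9) and (10),
$$-\nu\cdot\zeta\lesssim|\nu|\sqrt N,\qquad |\Omega^{1/2}\zeta|\lesssim\alpha\sqrt\ell=\sqrt{\alpha N}.$$
For large $C_0$, (11) now yields
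$$m'\varphi\cdot\mu=\nu\cdot(\nu+\zeta)\ge|\nu|^2/2,\qquad \varphi^\top\Sigma\varphi=|\Omega^{1/2}(\nu+\zeta)|^2\lesssim\alpha|\nu|^2.$$

*Step 5: the vote.* Given $\varphi$, Chebyshev's inequality shows that a block sum is nonpositive with probability at most
$$\frac{2J\,\varphi^\top\Sigma\varphi}{(m'\varphi\cdot\mu)^2}\lesssim\frac{\ell\alpha}{|\nu|^2}\lesssim\frac1{C_0}.$$
Choose $C_0$ so that this is at most $1/8$. By Hoeffding's inequality, step (b) rejects except with probability $e^{-J/32}\le e^{-\ell}$. ∎

## Appendix C: Proof of Lemma 8

*Step 1: decomposition.* Let $A:=(S\setminus\{v\})\cup\{j\}$. Let $u_0$ be the neighbour of $v$ on the path to $j$. Call the other neighbours of $v$ in $S$ its *children*, and let $U$ be the set of children in $B$. Define, for any $u\ne v$ and for children $u$ respectively,
$$\lambda_u:=\log\frac{P(x_v\mid x_j,x_u)}{Q(x_v\mid x_j,x_u)},\qquad g_u(a,c):=\log\frac{P(x_u=c\mid x_v=a)}{Q(x_u=c\mid x_v=a)}.$$

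We have $f=\log(P_{A\cup\{v\}}/Q_{A\cup\{v\}})$. Factor both marginals over the components of $T-v$. By A5, a component that meets $S$ contains a neighbour of $v$ in $S$. Thus, up to a function of $x_A$,
$$f=\lambda+\sum_{\text{children }u}g_u(x_v,x_u),$$
where $\lambda=\lambda_{u_0}$ if $u_0\in S$, and $\lambda=\lambda_j$ otherwise.

For a child $u$, the variables $x_u$ and $x_j$ are independent given $x_v$. Bayes' rule gives $g_u(x_v,x_u)=\lambda_u-\lambda_j$ up to a function of $(x_j,x_u)$. Apply this to the at most $\Delta$ children outside $B$.

Let $b(z)$ maximize $Q(x_v=\cdot\mid x_j=z)$. Each $g_u(b(x_j),x_u)$ is a function of $x_A$, so (1) gives
$$\sqrt\eta\lesssim\Delta\max_{u\ne v}\|\lambda_u\|_Q+\Big\|\sum_{u\in U}\big[g_u(x_v,x_u)-g_u(b(x_j),x_u)\big]\Big\|_Q.\tag{12}$$

*Step 2: the first term of (12) is the larger.* Then $\|\lambda_u\|_Q^2\gtrsim\eta/\Delta^2$ for some $u$. Write $p_R:=R(x_v=a\mid x_j=z,x_u=z')$. Since $p_P/p_Q\in[e^{-2L},e^{2L}]$,
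$$|\log(p_P/p_Q)|\lesssim\frac{|p_P-p_Q|}{p_P+p_Q}.$$
Hence some $z,z',a$ satisfy
$$Q(x_j=z,x_u=z')\,\frac{(p_P-p_Q)^2}{p_P+p_Q}\gtrsim\frac\eta{\Delta^2}.$$
The first factor is comparable to the yield of the corresponding local test. The second is a signal of that test, with $\gamma=1$ and $s=p_P+p_Q$.

*Step 3: the second term is the larger.* Then there are $z$ and $a\ne b:=b(z)$ such that, with $t_u(c):=g_u(a,c)-g_u(b,c)$,
$$Q(x_j=z,x_v=a)\,V\gtrsim\eta,\qquad V:=\mathbb E_Q\Big[\Big(\sum_{u\in U}t_u(x_u)\Big)^2\,\Big|\,x_v=a\Big].\tag{13}$$
By A3 and the choice of $b$, all pooled tests with these $z,a,b$ have yield $\gtrsim Q(x_j=z,x_v=a)$. It remains to find one with signal $\gtrsim V$.

For every symbol $a'$ and every $x_U$, the sum $\sum_{u\in U}g_u(a',x_u)$ is a conditional log-likelihood ratio, so it lies in $[-2L,2L]$. Each $g_u(a',\cdot)$ has nonpositive minimum and nonnegative maximum. Choosing the $x_u$ separately shows that $\sum_u\max_c|g_u(a',c)|\le4L$. Thus the weights
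$$\gamma_u:=\max|g_u|/(4Lq)$$
sum to at most one.

Write $R_u(c|a):=R(x_u=c\mid x_v=a)$, and put
$$\mu^R_{uc}:=R_u(c|a)-R_u(c|b),\qquad s^R_{uc}:=R_u(c|a)+R_u(c|b),\qquad \psi^R_{uc}:=\min\Big\{\gamma_u,\frac{|\mu^R_{uc}|}{s^R_{uc}}\Big\}.$$
Given $x_v$, the variables $x_j$ and $x_u$, $u\in U$, are mutually independent. So the pooled test $(R,z,a,b,c)$ has signal
$$\varepsilon_{R,c}:=\sum_{u\in U}|\mu^R_{uc}|\,\psi^R_{uc}.$$

Clearly $|t_u(c)|\lesssim\gamma_u\le1$. Also,
$$t_u(c)=\log\frac{P_u(c|a)}{P_u(c|b)}-\log\frac{Q_u(c|a)}{Q_u(c|b)}.$$
This gives $|t_u(c)|\lesssim\max_R|\mu^R_{uc}|/s^R_{uc}$ when that maximum is at most $1/2$, and the same bound is trivial otherwise. Hence $|t_u(c)|\lesssim\max_R\psi^R_{uc}$. Since $Q_u(c|a)\lesssim s^R_{uc}$ for both choices of $R$,
$$Q_u(c|a)|t_u(c)|\lesssim\sum_R|\mu^R_{uc}|,\qquad Q_u(c|a)t_u(c)^2\lesssim\sum_R|\mu^R_{uc}|\psi^R_{uc}.\tag{14}$$
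By independence, the conditional variance of the sum in (13) is $\lesssim\sum_{R,c}\varepsilon_{R,c}$.

For its mean we use the normalization $\sum_cQ_u(c|a')e^{g_u(a',c)}=1$, which implies
$$\sum_cQ_u(c|a)\big(e^{g_u(a,c)}-e^{g_u(b,c)}\big)=-\sum_c\mu^Q_{uc}\big(e^{g_u(b,c)}-1\big).$$
The difference of exponentials on the left is $t_u(c)$ up to an error $\lesssim\gamma_u|t_u(c)|$. Together with (14), this gives
$$\Big|\sum_cQ_u(c|a)t_u(c)\Big|\lesssim\gamma_u\sum_{R,c}|\mu^R_{uc}|.$$
Finally, Cauchy-Schwarz, $|\mu^R_{uc}|\le1$ and $s^R_{uc}\le2$ give
$$\Big(\sum_u\gamma_u|\mu^R_{uc}|\Big)^2\le\sum_u\gamma_u|\mu^R_{uc}|^2\le2\varepsilon_{R,c}.$$
Therefore $V\lesssim\max_{R,c}\varepsilon_{R,c}$. ∎

## Appendix D: Proof of Theorem 3

Since $\ell\asymp\log(d/\delta)$, condition (2) makes $n\eta$ as large a multiple of $\sqrt{k\ell}+\ell$ as we wish. Put
$$\Delta^2:=16\big(1+\sqrt{k/\ell}\big).$$
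Then $n\eta/\Delta^2$ is a correspondingly large multiple of $\ell$. First consider one round with a fixed $B\subset S$.

*No false additions.* Let $v\notin S$, and let $j$ be the vertex of $S$ nearest to $v$. By A5, the component $W$ of $T-j$ containing $v$ misses $S$. Given $x_j$, the vector $x_W$ is independent of the remaining variables, and by A1 it has the same law under $P$ and $Q$. Thus $w$ is symmetric in every test for $(v,j)$. By Lemma 7(i), the round adds a vertex outside $S$ with probability at most
$$d(dq^3+2q^4)\cdot2e^{-\ell}\le3d^2q^4e^{-\ell}.$$

*Progress.* Let $v\in S\setminus B$ have at most $\Delta$ neighbours in $S\setminus B$. For each $j\ne v$, take the test supplied by Lemma 8. A local test has $N\le2\ell$, and a pooled test has $N\le\sqrt{k\ell}+\ell$. In either case $n\pi\varepsilon$ is a large multiple of $N$.

Since $\varepsilon\le1$, the Chernoff bound shows that both lists have at least $\lfloor n/5\rfloor\pi/2$ entries, except with probability $2e^{-\ell}$. Lemma 7(ii) then applies. Hence all such $v$ are added except with probability $8d^2e^{-\ell}$.

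Call $B$ *good* for a batch if both conclusions hold. A fixed $B\subset S$ fails to be good with probability at most $4d^2q^4e^{-\ell}$.

*The first four batches.* In each of these rounds, $B$ is independent of the batch. The set $S\setminus B$ induces a forest, so at most a fraction $2/\Delta$ of its vertices have degree above $\Delta$. After four good rounds, the current set $B_4$ satisfies
$$|S\setminus B_4|\le k(2/\Delta)^4\le\ell/16.$$

*The fifth batch.* Condition on $B_4$. At most $2^{\ell/16}$ sets lie between $B_4$ and $S$, and we require all of them to be good for the fifth batch. This allows the batch to be reused. Each round then adds a salient vertex until $B=S$, and the decoder stops there. The total failure probability is at most
$$(4+2^{\ell/16})\,4d^2q^4e^{-\ell}\le20d^2q^4e^{-\ell/2}=\delta.$$

There are at most $d+5$ rounds, each with $O(d^3q^4)$ tests. Each test solves one linear system and one convex quadratic program, so the running time is polynomial. ∎

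## Appendix E: Proof of Theorem 4

It suffices to take $\mathcal X=\{\pm1\}$. For larger $q$, replace each $+1$ independently by one of $q-1$ equally likely symbols. This preserves A1–A5 and can be simulated by a decoder.

*Construction.* Let $K:=k-1$, $\beta:=2\sqrt\eta\le1/8$ and $\theta:=2\sqrt{\eta/K}$. Let $Q$ be uniform. For $v\in\{k,\dots,d\}$ and $\sigma\in\{\pm1\}^K$, define
$$P_{v,\sigma}(x):=2^{-d}\prod_{i=1}^K(1+\beta x_i+\theta\sigma_ix_ix_v).$$
Assumptions A1, A4 and A5 hold for $S=\{1,\dots,K,v\}$ and the star centred at $v$. Also $|f|\le4K\beta\le L$.

For A2, note that $D_{S'}=D_{S'\cap S}$, so it suffices to delete one vertex $i\in S$. The chain rule, Pinsker's inequality and Cauchy-Schwarz give, for any nonzero function $h$ of $x_{S\setminus\{i\}}$,
$$D_S-D_{S\setminus\{i\}}\ge\tfrac12\mathbb E_P\big(\mathbb E_P[x_i\mid x_{S\setminus\{i\}}]\big)^2\ge\frac{(\mathbb E_P\,x_ih)^2}{2\,\mathbb E_Ph^2}.\tag{15}$$
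For a leaf, $h=1$ gives $2\eta$. For the centre, take $h=\sum_i\sigma_i(x_i-\beta)$. Given $x_v$, this has mean $K\theta x_v$ and variance at most $K$. So (15) is at least $2\eta/(1+4\eta)\ge\eta$.

*The mixtures.* Let $P_0$ be the distribution obtained by setting $\theta=0$. Let $M_v$ be the average of $P_{v,\sigma}^n$ over $\sigma$. Then $M_v/P_0^n=\prod_iY_i$, where
$$Y_i:=\frac12\sum_{s=\pm1}\prod_{l=1}^n(1+s\xi_{il}),\qquad \xi_{il}:=\frac{\theta x_i^{(l)}x_v^{(l)}}{1+\beta x_i^{(l)}}.$$

Under $P_0$, condition on the samples of $x_v$. The $\xi_{il}$ are then independent and centred, with variance at most $2\theta^2$ and absolute value at most $2\theta$. Put $t:=n\theta^2$. Expanding the square, and using the AM-GM inequality, we get
$$\mathbb E_0Y_i=1,\qquad \mathbb E_0Y_i^2\le\cosh2t,\qquad Y_i\ge(1-4\theta^2)^{n/2}\ge e^{-4t}.$$
Since $-\log y\le(y-1)^2/y-(y-1)$,
$$-\mathbb E_0\log Y_i\le\min\{4t,\ e^{4t}(\cosh2t-1)\}\lesssim\min\{t,t^2\}.$$
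Writing $\Gamma:=K\min\{t,t^2\}=\min\{4n\eta,\,16n^2\eta^2/K\}$, we conclude that
$$\mathbb E_0(M_v/P_0^n)^2\le e^{2\Gamma},\qquad D(P_0^n\,\|\,M_v)\lesssim\Gamma.$$

*The decoder.* The $Q$-samples have the same law in all these models and serve only as randomization. Let $E_v$ be the event that the output is $\{1,\dots,K,v\}$. Error probability at most $\delta$ implies $M_v(E_v)\ge1-\delta$ for every $v$.

The events are disjoint, so some $v$ has $P_0^n(E_v)\le1/d'$, where $d':=d-k+1\ge\max\{3,d/2\}$. By Cauchy-Schwarz,
$$\frac9{16}\le M_v(E_v)^2\le\frac{\mathbb E_0(M_v/P_0^n)^2}{d'}.\tag{16}$$
Hence $\Gamma\gtrsim\log d$. Data processing for the same event gives
$$D(P_0^n\,\|\,M_v)\ge\tfrac23\log(1/\delta)-\log2.$$
Together these yield $\Gamma\gtrsim\log(d/\delta)$, which is (3). ∎

## Appendix F: Proof of Proposition 6

Keep $Q$ and $\beta$ from Appendix E, but let $K:=(k-1)/2$ and $\theta:=2\sqrt{\eta/K}$. Write $x_i':=x_{K+i}$. For $v\in\{k,\dots,d\}$ and a permutation $\sigma$ of $\{1,\dots,K\}$, define
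$$P_{v,\sigma}(x):=2^{-d}\prod_{i=1}^K\big[(1+\beta x_i)(1+\beta x'_{\sigma(i)})+\theta x_vx_ix'_{\sigma(i)}\big].$$
The graph consists of $K$ triangles sharing $v$, with all other vertices attached to $v$ as leaves. It has treewidth two, and $S=\{1,\dots,2K,v\}$ is connected.

Each factor is within $4\beta$ of one, so $|f|\le8K\beta\le L$. Assumption A2 follows from (15) as before, with $h=\sum_i(x_ix'_{\sigma(i)}-\beta^2)$ for the centre.

Define $P_0$ and $M_v$ as before. Under $P_0$, the variables $x_i/(1+\beta x_i)$, $i\le2K$, are independent and centred with variance $1/(1-\beta^2)$. In the expanded product of two likelihood ratios, only unions of cycles of the two matchings therefore have nonzero mean.

Let $a:=\theta^2/(1-\beta^2)^2$, so that $Ka\le8\eta\le1$. Then
$$\mathbb E_0\frac{P_{v,\sigma}P_{v,\sigma'}}{P_0^2}=\prod_{\text{cycles }\mathcal C\text{ of }\sigma^{-1}\sigma'}\big(1+a^{|\mathcal C|}\big)\le e^{a(\phi+1)},$$
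where $\phi$ counts the fixed points of $\sigma^{-1}\sigma'$. For a uniform permutation, all factorial moments of $\phi$ are at most one. With $t:=na$, this gives
$$\mathbb E_0(M_v/P_0^n)^2\le\exp(t+e^t-1)\le\exp\big(2(e^t-1)\big).$$
By (16), $t\gtrsim\log\log d$. Since $t\le8n\eta/K$, the claim follows. ∎

## Appendix G: Proof of Proposition 2

Take independent $\pm1$ coordinates. Those in $S$ have mean $\beta=2\sqrt\eta$ under $P$ and mean zero under $Q$. The others have the same law in both classes. Then $|f|\le L/2$, and the gap is at least $2\eta$ by (15). Assumptions A4 and A5 hold for any tree in which $S$ is connected.

*Exhaustive search.* Let each non-salient coordinate equal $+1$ with probability $1/n$. With probability tending to $(1-e^{-1})e^{-1}>1/5$, a given such coordinate takes this value in some $P$-sample and in no $Q$-sample. Every set containing it then has infinite empirical divergence, whereas that of $S$ is finite with probability tending to one. Independence across the $d-k$ coordinates gives the bound.

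With $1/d$ in place of $1/n$, the same event shows that the error exponent is at most $-\log(1-1/d)$. Thus A1–A3 alone do not keep these exponents bounded away from zero as $d$ grows, contrary to the assertion preceding Theorem 3 of [1].

*Tree decoder.* Let the non-salient coordinates be uniform. The sample correlations of distinct pairs, multiplied by $\sqrt n$, converge jointly to independent standard normals. For a binary pair, $2n$ times the empirical mutual information equals $n$ times the squared sample correlation, up to a term that vanishes in probability. The scaled edge weights therefore converge to i.i.d. $\chi^2_2$ variables.

By symmetry, each pair belongs to the spanning tree with limiting probability $2/d$. The expected number of its edges inside $S$ tends to $k(k-1)/d$. The decoder can return $S$ only if there are $k-1$ such edges. By Markov's inequality, this has probability at most $k/d+o(1)$.

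Finally, multiply both distributions by $\exp(\epsilon\sum_{(i,j)\in T}x_ix_j)$ and renormalize. Every edge now has a nonzero interaction, and $P/Q$ changes only by a constant factor. Assumptions A2 and A3 had slack, so they persist for small $\epsilon$. For each $n$, the error probability is continuous in $\epsilon$. Taking $\epsilon=\epsilon_n$ sufficiently small completes the proof. ∎

## References

[1] V. Y. F. Tan, M. Johnson, and A. S. Willsky, "Necessary and sufficient conditions for high-dimensional salient feature subset recovery," in *Proc. ISIT*, 2010, pp. 1388–1392.

[2] L. Beretta, N. Harms, and C. Koch, "Feature selection and junta testing are statistically equivalent," in *Proc. SODA*, 2026, arXiv:2505.04604.

[3] S. Liu, T. Suzuki, R. Relator, J. Sese, M. Sugiyama, and K. Fukumizu, "Support consistency of direct sparse-change learning in Markov networks," *Ann. Statist.*, vol. 45, 2017.

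[4] A. Gangrade, B. Nazer, and V. Saligrama, "Limits on testing structural changes in Ising models," in *Proc. NeurIPS*, 2020, arXiv:2011.03678.

[5] A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran, "Near-optimal learning of tree-structured distributions by Chow-Liu," in *Proc. STOC*, 2021.

[6] C. Daskalakis and Q. Pan, "Sample-optimal and efficient learning of tree Ising models," in *Proc. STOC*, 2021.

[7] G. Bresler and M. Karzand, "Learning a tree-structured Ising model in order to make predictions," *Ann. Statist.*, vol. 48, 2020.

[8] E. Boix-Adserà, G. Bresler, and F. Koehler, "Chow-Liu++: Optimal prediction-centric learning of tree Ising models," in *Proc. FOCS*, 2021.

[9] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[10] C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart, "Testing Bayesian networks," in *Proc. COLT*, 2017.

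[11] C. Daskalakis, N. Dikkala, and G. Kamath, "Testing Ising models," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[12] G. Blanchard and J.-B. Fermanian, "Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure," arXiv:2109.01730, 2021.

[13] I. Kim and A. Ramdas, "Dimension-agnostic inference using cross U-statistics," arXiv:2011.05068, 2020.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[15] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math. Acad. Sci. Paris*, vol. 334, 2002.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] P. L. Bartlett, O. Bousquet, and S. Mendelson, "Local Rademacher complexities," *Ann. Statist.*, vol. 33, 2005.
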